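# Near-Optimal Out-of-Sample Guarantees for Wasserstein Distributionally Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust Markov decision processes (DRMDPs) are built from $N$ sampled transition kernels, with the aim of producing a policy whose performance is guaranteed out of sample. This paper determines the best such guarantee, up to logarithmic factors in the sample size. The model is finite, discounted and $s$-rectangular, with known bounded rewards, order $q\in[1,\infty]$ and ground norm $L_q$. The kernels are i.i.d., but the rows of one kernel may depend on each other arbitrarily.

We give an algorithm that returns a stationary policy and a lower confidence bound on its value. For every DRMDP, under a least favorable dependence between rows, no valid procedure with polylogarithmically fewer kernels can reliably certify more at any state, apart from a numerical tolerance. For $q\in\{1,2,\infty\}$, the running time matches value iteration with fast Bellman updates up to logarithmic factors. We deduce the minimax number of kernels for every order and radius, provided an effective horizon is at least 16 and the accuracy is at most a small fraction of the value range. Finally, we give an instance with dependent rows on which the empirical Wasserstein DRMDP misses the optimal rate for the expected return, however its radius is tuned.

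## 1 Introduction

The transition kernel of a Markov decision process (MDP) is often known only through examples, such as one kernel per season, site or simulated scenario. A Wasserstein DRMDP places a ball around the empirical distribution of these kernels and optimizes against the worst distribution in the ball (Yang, 2017). Yu et al. (2023) showed that its Bellman update can be computed in quasi-linear time. This leaves the statistical question that motivates the model: *how much performance can be guaranteed from $N$ sampled kernels, and does solving the DRMDP deliver it?*

A sampled kernel is a single observation. One scenario affects all of its rows, so they need not be independent. Value iteration applies many Bellman updates to the same observations, and the value function can become correlated with the rows used to evaluate it. The leave-one-out arguments that control this effect require independent rows. Fresh kernels for every update avoid the problem, but multiply the sample size by the horizon $H=1/(1-\lambda)$, where $\lambda$ is the discount factor.

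We show that logarithmically many batches are enough. Our target is the DRMDP of radius $\theta\ge0$ around the *true* distribution of the kernel; $\theta=0$ gives the expected return. The contributions are as follows.

1. **The best certificate, instance by instance.** For each DRMDP we define a nonincreasing family of value functions $v_\rho$, with $v_0$ the optimal value. Our algorithm certifies $v_\rho$, up to a tolerance, with $\rho=\tilde O(N^{-1/2})$ (Theorem 4.3). Under a least favorable dependence between rows, no valid procedure reliably certifies more than $v_\rho$ with $\rho=\tilde\Omega(N^{-1/2})$ (Theorem 4.4).

2. **The minimax rate.** With $S$ states, $A$ actions and $B\asymp\min\{H,\max\{1,A^{1/q}/\theta\}\}$, an $\epsilon$-optimal policy requires
$$\tilde\Theta\left(\frac{H^2}{\epsilon^2}\Big(B+\frac{B^2}{q^2}\min\{1,\theta S^{1-1/q}\}^{\min\{q,2\}}\Big)\right)$$
kernels. The upper bound holds for all $\epsilon\le H$. The lower bound needs $S,A\ge2$, $B\ge16$ and $\epsilon\le H/1100$ (Theorems 5.1 and 5.2).

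3. **Tuning the radius is not enough.** For $H\ge5$ and $N\ge H^2$, there is an instance with dependent rows and $O(NH)$ states on which the empirical DRMDP loses $\Omega(H^3/N)$ in expected return, for every order and radius (Theorem 5.3). At $N\approx H^2$ this is a constant fraction of the value range, whereas our algorithm loses $\tilde O(\sqrt H)$.

Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 state the results, which are proved in the appendices.

**Notation.** $\Delta_S$ is the probability simplex, $e$ the all-ones vector and $e_j$ a unit vector. Vector inequalities are componentwise, and $\operatorname{sp}(v)=\max v-\min v$. A tilde hides polynomials in the logarithms of $N,S,A,H,H/\epsilon$ and $1/\delta$, uniformly in $q$ and $\theta$.

## 2 Related Work

**Distributionally robust MDPs.** Xu and Mannor (2010) introduced DRMDPs, and Yang (2017) introduced the Wasserstein version. Grand-Clément and Kroer (2021) and Yu et al. (2023) gave fast algorithms for the empirical problem. Our update uses the nested search of the latter paper. Out-of-sample guarantees have been obtained by choosing a ball that contains the true distribution (Derman and Mannor, 2020; Ramani, 2026). For Wasserstein balls, the exponent of $N$ in such guarantees deteriorates with the dimension.

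**Generative models.** With independent samples, a nominal MDP needs $\tilde\Theta(H^3/\epsilon^2)$ samples per state-action pair (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2020; Zurek and Chen, 2026). Variance-reduced methods attain this rate for $\epsilon\le1$ (Sidford et al., 2018) and $\epsilon\le\sqrt H$ (Jin et al., 2024). The preprint arXiv:2612.20059 covers the full range through a dyadic decomposition of value differences. Analyses based on fresh samples need little independence between rows, so we do not claim the worst-case rate at $\theta=0$ as new. Those methods use the linearity of $v\mapsto Pv$. Our schedule uses only monotonicity, which the Wasserstein update retains.

For balls around a single kernel under independent sampling, see Shi et al. (2023) and Clavier et al. (2024a,b). Yang et al. (2026) find a rate with a linear and a quadratic span term for robust average-reward MDPs. For $q>1$, our target depends on the distribution of the kernel and not only on its mean.

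**Optimal certificates.** Van Parys et al. (2021) and Sutter et al. (2024) show that certain distributionally robust predictors are least conservative in a large-deviation limit. Our result has the same aim, but holds at finite $N$ with logarithmic dependence on the size of the MDP.

**Borrowed tools.** Bounding a mean through a band for the distribution function goes back to Anderson (1969), and our band is of the type of Berk and Jones (1979). Binary schedules are familiar from Fenwick (1994) and from private counting (Dwork et al., 2010). We certify a policy by a Bellman subsolution as in Sidford et al. (2018), and use the total variance argument of Azar et al. (2013). Our lower bound for certificates uses garbling in the sense of Blackwell (1953).

## 3 Preliminaries

The rewards $r_{sa}\in[0,1]^S$ are known and may depend on the next state. The discount factor is $\lambda\in(0,1)$. A kernel $p=(p_{sa})$ has rows $p_{sa}\in\Delta_S$ and an unknown law $\mu$, with row marginals $\mu_{sa}$. We observe $N$ independent kernels with law $\mu$.

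In each period, at state $s$, nature chooses a law for $(p_{sa})_a$ within type-$q$ Wasserstein distance $\theta$ of its law under $\mu$, with ground norm $L_q$. Only the mean of this law matters. By Jensen's inequality, the attainable means form the set
$$\mathbb B_s=\Big\{(\mathbb E\,\tau_a(p_{sa}))_a:\ \tau_a:\Delta_S\to\Delta_S,\ \ \sum_a\mathbb E\|\tau_a(p_{sa})-p_{sa}\|_q^q\le\theta^q\Big\}.$$
For $q=\infty$, the constraint is $\|\tau_a(p)-p\|_\infty\le\theta$. We treat $\theta=0$ as a case of $q=\infty$. Thus the DRMDP depends on $\mu$ only through the row marginals.

Write $b_{sa}=r_{sa}+\lambda v$. The Bellman operators are
$$[\mathfrak T^\pi v]_s=\min_{\bar p\in\mathbb B_s}\sum_a\pi_{sa}b_{sa}^\top\bar p_a,\qquad[\mathfrak Tv]_s=\max_{\pi_s\in\Delta_A}[\mathfrak T^\pi v]_s.$$
Their fixed points $v^\pi$ and $v^\star$ are the robust value of the stationary policy $\pi$ and the optimal value (Wiesemann et al., 2013). We write $v^\star(\mu)$ when the law matters. Replacing $\mu$ by the empirical law gives the *empirical DRMDP* solved by Yu et al. (2023).

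For finite $q$ and $\alpha\in(0,\infty]$, put
$$\psi(p;b,\alpha)=\min_{p'\in\Delta_S}\ b^\top p'+\alpha^{-1}\|p'-p\|_q^q.$$
The maps $\tau_a$ range over a weakly compact convex subset of $L^2$, and the identity is strictly feasible. Lagrange duality therefore gives
$$[\mathfrak T^\pi v]_s=\max_{\kappa\ge0}\ \sum_a\pi_{sa}\,\mathbb E\,\psi(p_{sa};b_{sa},\pi_{sa}/\kappa)-\kappa\theta^q,\tag{1}$$
where terms with $\pi_{sa}=0$ are omitted. Optimal maps exist, and at an optimal $\kappa$ they attain the minimum in $\psi$ almost surely. For $q=\infty$, (1) holds with $\psi=\min\{b^\top p':p'\in\Delta_S,\ \|p'-p\|_\infty\le\theta\}$ and $\kappa\theta^q:=0$. In all cases, $\psi$ lies in $[\min b,\max b]$, is continuous in $p$, nondecreasing in $b$ and nonincreasing in $\alpha$.

A *procedure* maps the sample to a policy $\hat\pi$ and a *certificate* $\hat v$. It is *$\delta$-valid* if $\Pr(\hat v\le v^{\hat\pi})\ge1-\delta$ for every law $\mu$.

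## 4 Certified Policies from Sampled Kernels

### 4.1 Rank-weighted Bellman updates

For $\rho\ge0$ and $u\in[0,1]$, define
$$g_\rho(u)=\sin^2\big(\min\{\arcsin\sqrt u+\rho,\ \pi/2\}\big).$$
This function is concave and nondecreasing, $g_0(u)=u$, and $g_\rho\circ g_\sigma=g_{\rho+\sigma}$. For a law $\nu$ on $\Delta_S$, let $X=\psi(\cdot\,;b,\alpha)$ have quantile function $Q$, and put $x_0=\min b$. Define
$$R^\nu_\rho[X]=x_0+\int_{x_0}^\infty\big(1-g_\rho(\nu(X\le x))\big)\,dx=g_\rho(0)\,x_0+\int_0^1Q(u)\,g_\rho'(u)\,du.\tag{2}$$
For an empirical law, this is a weighted average of the sorted values that favors the low ones, with weight $g_\rho(0)$ reserved for the worst possible outcome.

Let $\mathfrak U^\pi_\rho$ be the operator (1) with each expectation replaced by $R_\rho^{\mu_{sa}}$, and let $\mathfrak U_\rho=\sup_\pi\mathfrak U_\rho^\pi$. A hat denotes the same operators for the empirical law of a batch. All of them are monotone in $v$, nonincreasing in $\rho$, and satisfy
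$$\mathfrak U(v+ce)=\mathfrak Uv+\lambda ce,\qquad\lambda\min v\le[\mathfrak Uv]_s\le1+\lambda\max v.\tag{3}$$
Hence they are $\lambda$-contractions and preserve the condition $\operatorname{sp}(v)\le H$. Let $v_\rho\in[0,H]^S$ be the fixed point of $\mathfrak U_\rho$, so that $v_0=v^\star$.

**Proposition 4.1.** *Consider the laws $\mu'$ with $\mu'_{sa}(E)\le g_\rho(\mu_{sa}(E))$ for all $s,a$ and Borel sets $E$. Each satisfies $v^\star(\mu')\ge v_\rho$, and one of them satisfies $v^\star(\mu')=v_\rho$.*

A *$\zeta$-update* of $v$ at level $\rho$ is a pair $(y,\pi)$, computed deterministically from $v$ and a batch, such that
$$\hat{\mathfrak U}_\rho v-\zeta e\le y\le\hat{\mathfrak U}^\pi_\rho v,\qquad\min y\ge\lambda\min v.\tag{4}$$

**Proposition 4.2.** *Let $h_q(S)$ be the cost of evaluating $\psi$, which is $O(S\log S)$ for $q\in\{1,2,\infty\}$. If $\operatorname{sp}(v)\le H$ and $0<\zeta\le1$, a $\zeta$-update on $n$ kernels costs $O\big(nA(h_q(S)+\log n)\log^2(2AH/\zeta)\big)$ operations per state.*

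### 4.2 A binary schedule for reusing batches

Algorithm 1 does not compute iterate $t$ from iterate $t-1$. It starts from the iterate obtained by deleting the lowest nonzero bit of $t$. That starting point is independent of the batch assigned to the bit. Longer runs use more pessimism, which makes consecutive iterates consistent with each other.

> **Algorithm 1: Value iteration on a binary schedule**
>
> **Input:** $N$ kernels, tolerance $\epsilon\in(0,H]$, and $\delta\in(0,1)$.
>
> **Initialization:** Let $K\ge0$ be the least integer with $M=2^K\ge H\log(2H/\epsilon)$. Set
> $$J=2K+4,\quad n=\Big\lfloor\frac N{K+2}\Big\rfloor,\quad\zeta=\frac\epsilon{4JH},\quad\sigma^2=\frac1n\log\frac{4nSAMJH}{\zeta\delta}.$$
> Form disjoint batches $0,\dots,K+1$ of size $n$. Set $w_0=-(\epsilon/2)e$.
>
> **for** $t=1,\dots,M$:
> 1. Let $2^k$ be the largest power of two dividing $t$. Set $j=2k+3$ and $y=w_{t-2^k}$.
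> 2. Repeat $2^k$ times: replace $y$ by its $\zeta$-update at level $j\sigma$ on batch $k$, and subtract $2j\zeta e$.
> 3. Set $w_t=y$.
>
> **Result:** The componentwise maximum $\hat v=\max_{0\le t\le M}w_t$, and the policy $\hat\pi$ of a $\zeta$-update of $\hat v$ at level $\sigma$ on batch $K+1$.

**Theorem 4.3.** *Let $N\ge K+2$. For every $q\in[1,\infty]$, $\theta\ge0$ and law $\mu$, with probability at least $1-\delta$,*
$$v^{\hat\pi}\ge\hat v\ge v_\rho-\epsilon e,\qquad\text{where }\rho=J\sigma=\tilde O(N^{-1/2}).$$
*The algorithm uses $\tilde O(HNSA\,h_q(S))$ operations.*

### 4.3 A matching limit on all certificates

The value $v_\rho$ lets nature distort the laws of all rows at once. This looks conservative, since many small distortions should add up to a detectable one. When the rows may be dependent, however, a single hidden variable can produce all of them.

**Theorem 4.4.** *Fix $r,\lambda,q,\theta$ and any row marginals $(\mu_{sa})$. Let $0<\rho\le1/4$ satisfy $N\rho^2\log(1/\rho)\le1/224$. There is a law $\mu^\circ$ with these row marginals under which every $\delta$-valid procedure with $N$ kernels satisfies*
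$$\Pr(\hat v\le v_\rho)\ge3/4-\delta.$$

The choice $\rho_N=1/(40\sqrt{N\log2N})$ is admissible. With $\tilde O(N)$ kernels, Algorithm 1 certifies at least $v_{\rho_N}-\epsilon e$ under every law with these marginals, and $\epsilon$ enters the sample size only logarithmically. The two theorems therefore match for each DRMDP and at all states simultaneously. They do not rule out better certificates for a particular favorable dependence, such as independence.

## 5 The Number of Kernels Needed

### 5.1 The minimax rate

Define
$$\eta=\min\{1,\theta(2A)^{-1/q}\},\qquad B=\frac1{1-\lambda+\lambda\eta},\qquad m=\min\{1,\theta S^{1-1/q}\},$$
$$W=\frac{B^2m^{\min\{q,2\}}}{q^2},\qquad V=B+W,$$
with $W=0$ for $q=\infty$. The effective horizon $B\in[1,H]$ bounds the span of the value function. The term $W$ accounts for the uncertainty about how much probability mass nature's budget can move.

**Theorem 5.1.** *For $0<\rho\le1/4$,*
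$$\|v^\star-v_\rho\|_\infty\le26H\rho\sqrt{V\log(1/\rho)}.$$
*Consequently, for every $\epsilon\in(0,H]$, Algorithm 1 with tolerance $\epsilon/2$ and $\tilde O(H^2V/\epsilon^2)$ kernels achieves $v^{\hat\pi}\ge\hat v\ge v^\star-\epsilon e$ with probability at least $1-\delta$.*

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Let $S,A\ge2$, $B\ge16$ and $0<\epsilon\le H/1100$. Any algorithm that, for all rewards and laws, returns a stationary policy with $v^{\hat\pi}\ge v^\star-\epsilon e$ with probability at least $3/4$ needs $N\ge cH^2V/\epsilon^2$.*

This lower bound does not ask for a certificate, and its instances have random rows at only one state. Dependence between states therefore changes the minimax rate by at most logarithmic factors. Some special cases, under the conditions of Theorem 5.2, are:

| Model | Kernels needed, up to logarithms |
|---|---|
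| $\theta=0$ | $H^3/\epsilon^2$ |
| $q=\infty$ | $H^2\min\{H,1/\theta\}/\epsilon^2$ |
| $q=2$, $\theta=\sqrt A/H$ | $H^2(H+\min\{H^2,SA\})/\epsilon^2$ |

### 5.2 The empirical DRMDP

Suppose the goal is the expected return, so $\theta=0$. The usual practice is to solve the empirical DRMDP with a radius $\vartheta$ chosen to absorb sampling error.

**Theorem 5.3.** *Let $\theta=0$, $H\ge5$ and $N\ge H^2$. There is an instance with $A=2$, $S=2\lceil NH\rceil+2$ and dependent rows such that the following holds for every sample, order $q$ and radius $\vartheta\ge0$. Every stationary policy $\pi$ that is optimal at all states of the empirical DRMDP satisfies*
$$\|v^\star-v^\pi\|_\infty\ge\frac{H^3}{25000\,N}.$$

The radius may be chosen after seeing the data. Algorithm 1 loses $\tilde O(\sqrt{H^3/N})$, so the gap is polynomial in $H$ whenever $H^2\le N\le H^{3-\Omega(1)}$.

## 6 Conclusion

When the dependence between rows is unknown, $v_\rho$ with $\rho\approx N^{-1/2}$ describes what $N$ sampled kernels can certify. Two changes to fast Wasserstein value iteration attain it: rank weights in place of sample averages, and a binary schedule of batches. We have not optimized the logarithmic factors or tested the method numerically. Optimal certificates for each fixed joint law remain to be characterized.

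## A Appendix: Proofs

### A.1 Proofs of results in Section 4

**Proof of Proposition 4.1.** Write $g=g_\rho$. For any $\mu'$ as in the statement, the first formula in (2) gives $\mathbb E_{\mu'_{sa}}\psi\ge R_\rho^{\mu_{sa}}[\psi]$. The Bellman operator of $\mu'$ thus dominates $\mathfrak U_\rho$, so $v^\star(\mu')\ge v_\rho$.

For equality, fix $s$ and take $b_{sa}=r_{sa}+\lambda v_\rho$. Let $\Gamma_{sa}$ range over the couplings of a uniform variable $Z$ on $[0,1]$ with $p\sim\mu_{sa}$. Define
$$\mathcal L(\pi_s,\kappa;\Gamma_s)=\sum_a\pi_{sa}\Big(g(0)\min b_{sa}+\mathbb E_{\Gamma_{sa}}\big[g'(Z)\,\psi(p;b_{sa},\pi_{sa}/\kappa)\big]\Big)-\kappa\theta^q.$$
Since $g'$ is nonincreasing, the rearrangement inequality and (2) give
$$\sup_{\pi_s,\kappa}\min_{\Gamma_s}\mathcal L=[\mathfrak U_\rho v_\rho]_s=[v_\rho]_s.$$

The function $\mathcal L$ is continuous and concave in $(\pi_s,\kappa)$, because $\pi_{sa}\psi$ is a minimum of linear functions with bounded coefficients. It is affine in $\Gamma_s$. It is also weakly continuous in $\Gamma_s$: approximate $g'$ in $L^1$ by continuous functions, and use that the law of $Z$ is fixed. The set of couplings is convex and weakly compact. By Sion's minimax theorem, some $\Gamma_s$ satisfies $\sup_{\pi_s,\kappa}\mathcal L=[v_\rho]_s$.

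Generate a kernel from one number $Z\in[0,1]$ as follows.

- If $Z>0$, draw each row $p_{sa}$ from $\Gamma_{sa}(\cdot\mid Z)$, conditionally independently.
- If $Z=0$, let $p_{sa}$ be the unit vector at a smallest entry of $b_{sa}$. There $\psi=\min b_{sa}$.

Let $\mu^\circ$ be the resulting law when $Z$ is uniform, and $\mu'$ the law when $Z$ has distribution function $g$. Then $\mu^\circ$ has row marginals $\mu_{sa}$, and
$$\mu'_{sa}(E)\le g(0)+\int_0^{\mu_{sa}(E)}g'=g(\mu_{sa}(E)).$$
By (1), the Bellman operator of $\mu'$ maps $v_\rho$ to $(\sup_{\pi_s,\kappa}\mathcal L)_s=v_\rho$. Hence $v^\star(\mu')=v_\rho$. □

Proposition 4.2 is proved in Appendix B. The next lemma is the only concentration result we need.

**Lemma A.1.** *Fix $v$ with $\operatorname{sp}(v)\le H$, and let $0<\zeta\le H$. For a batch of $n$ kernels, with probability at least $1-4nSA(H/\zeta)\exp(-n\sigma^2)$, all $\pi$ and $\rho\ge0$ satisfy*
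$$\mathfrak U^\pi_{\rho+\sigma}v\le\hat{\mathfrak U}^\pi_\rho v+\zeta e,\qquad\hat{\mathfrak U}^\pi_{\rho+\sigma}v\le\mathfrak U^\pi_\rho v+\zeta e.$$

*Proof.* Fix $(s,a)$. Let $\nu=\mu_{sa}$, let $\hat\nu$ be its empirical version, and write $\phi(u)=\arcsin\sqrt u$. By Jensen's inequality, the Bernoulli divergence satisfies
$$\mathrm{KL}(u'\|u)\ge-2\log\cos(\phi(u')-\phi(u))\ge(\phi(u')-\phi(u))^2.$$

For fixed $x$, the sets $E_\alpha=\{p:\psi(p;b_{sa},\alpha)\le x\}$ increase with $\alpha$. Fix $i\in\{1,\dots,n\}$ and consider those $\alpha$ with $\phi(\nu(E_\alpha))<\phi(i/n)-\sigma$. The corresponding events $\{\hat\nu(E_\alpha)\ge i/n\}$ are nested, and each has probability at most $\exp(-n\sigma^2)$ by Chernoff's bound. Their union obeys the same bound. Deviations in the other direction are symmetric. Hence, outside probability $2n\exp(-n\sigma^2)$,
$$|\phi(\hat\nu(E_\alpha))-\phi(\nu(E_\alpha))|\le\sigma\quad\text{for all }\alpha.$$

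Apply this at the points $x_0,x_0+\zeta,\dots$ below $x_0+H$, of which there are at most $2H/\zeta$. For $x\ge x_0+H$, both probabilities equal one. The distribution functions $F,\hat F$ of $\psi$ under $\nu,\hat\nu$ then satisfy
$$\hat F(x)\le g_\sigma(F(x+\zeta)),\qquad F(x)\le g_\sigma(\hat F(x+\zeta))$$
for all $\alpha$ and $x\ge x_0$. Applying $g_\rho$ and integrating as in (2) gives $R^{\hat\nu}_\rho\ge R^\nu_{\rho+\sigma}-\zeta$ and $R^\nu_\rho\ge R^{\hat\nu}_{\rho+\sigma}-\zeta$. A union bound over $(s,a)$ finishes the proof. □

**Proof of Theorem 4.3.** Define $\mathfrak V_jv=\mathfrak U_{j\sigma}v-2j\zeta e$, and likewise the empirical and policy versions. These operators decrease with $j$, and $\mathfrak V_0^\pi=\mathfrak T^\pi$. An integer superscript denotes iteration. On the event of Lemma A.1 for $v$,
$$\mathfrak V_{j+1}v\le\hat{\mathfrak V}_jv-\zeta e,\qquad\hat{\mathfrak V}^\pi_jv\le\mathfrak V^\pi_{j-1}v\qquad\text{for all }j\ge1\text{ and }\pi.\tag{5}$$
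By (3) and (4), all vectors below have span at most $H$. This includes $\hat v$, since componentwise maxima preserve the bound.

*Step 1: one run.* Fix $t$, with $k$ and $j$ as in the algorithm, and put $t_0=t-2^k$. Since $2^{k+1}$ divides $t_0$, the vector $w_{t_0}$ depends only on batches with index above $k$. The vectors
$$\underline y_i=\mathfrak V_{j+1}^{\,i}w_{t_0},\qquad\overline y_i=\mathfrak V_{j-1}^{\,i}w_{t_0}$$
are therefore independent of batch $k$. Apply Lemma A.1 with batch $k$ to each of them, for $0\le i<2^k$. Apply it also to $\hat v$ with batch $K+1$.

The numbers $2^k$ sum over $t$ to $M(K+2)/2$. We have thus used the lemma at most $M(K+2)+1\le MJ$ times, and all its events hold with probability at least $1-\delta$. Assume that they do.

Let $y_i$ be the iterates of the run. If $\underline y_i\le y_i\le\overline y_i$, then (4), (5) and monotonicity give
$$\underline y_{i+1}\le\hat{\mathfrak V}_j\underline y_i-\zeta e\le y_{i+1}\le\hat{\mathfrak V}_j\overline y_i\le\overline y_{i+1}.$$
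By induction,
$$\mathfrak V_{2k+4}^{\,2^k}w_{t_0}\le w_t\le\mathfrak V_{2k+2}^{\,2^k}w_{t_0}.\tag{6}$$

*Step 2: consecutive iterates.* We have $t-1=t_0+2^{k-1}+\dots+1$. So $w_{t-1}$ is obtained from $w_{t_0}$ by successive runs on batches $i=k-1,\dots,0$. For each of them, $\mathfrak V_{2i+4}\ge\mathfrak V_{2k+2}$. The lower bounds in (6) give $w_{t-1}\ge\mathfrak V_{2k+2}^{\,2^k-1}w_{t_0}$. The upper bound in (6) now yields
$$w_t\le\mathfrak V_{2k+2}w_{t-1}\le\mathfrak V_2\hat v.$$
Since $w_0=-2J\zeta He$, (3) also gives $w_0\le\mathfrak V_2w_0\le\mathfrak V_2\hat v$. Hence $\hat v\le\mathfrak V_2\hat v$.

*Step 3: validity.* By (5) and (4) on the last batch,
$$\hat v\le\mathfrak V_2\hat v\le\hat{\mathfrak V}_1\hat v-\zeta e\le\hat{\mathfrak V}_1^{\hat\pi}\hat v\le\mathfrak T^{\hat\pi}\hat v.$$
Iterating $\mathfrak T^{\hat\pi}$ proves $\hat v\le v^{\hat\pi}$.

*Step 4: size of the certificate.* The fixed point of $\mathfrak V_J$ is $v_{J\sigma}-(\epsilon/2)e$, which lies within $H$ of $w_0$. By (6) for $t=M$,
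$$\hat v\ge\mathfrak V_J^{\,M}w_0\ge v_{J\sigma}-(\epsilon/2+\lambda^MH)e\ge v_{J\sigma}-\epsilon e.$$
There are $M(K+2)/2+1$ updates, so Proposition 4.2 gives the running time. □

**Lemma A.2.** *Let $0<\rho\le1/4$, $g=g_\rho$, $I=[\rho^2,1-\rho^2]$ and $\chi=7\rho^2\log(1/\rho)$. Then*
$$\int_I(g'-1)^2\le\chi,\qquad g(0)+\int_{[0,1]\setminus I}|g'-1|\le\chi.$$

*Proof.* For $u\le\cos^2\rho$, and in particular on $I$,
$$g(u)=\sin^2\rho+u\cos2\rho+\sqrt{u(1-u)}\,\sin2\rho.$$
Thus on $I$,
$$|g'(u)-1|\le2\rho^2+\frac\rho{\sqrt{u(1-u)}}\le\frac{5\rho}{4\sqrt{u(1-u)}}.$$
Squaring and integrating gives at most $\frac{25}4\rho^2\log(1/\rho)$. Since $u\le g(u)\le(\sqrt u+\rho)^2$, the second expression is at most $g(\rho^2)+1-g(1-\rho^2)+2\rho^2\le7\rho^2\le\chi$. □

**Proof of Theorem 4.4.** Take $\mu^\circ$ and $\mu'$ from the proof of Proposition 4.1. Under $\mu'$, validity gives $\hat v\le v^\star(\mu')=v_\rho$ with probability at least $1-\delta$.

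Both laws arise by applying the same random map to $Z$. Since $(\sqrt x-1)^2\le\min\{|x-1|,(x-1)^2\}$, Lemma A.2 bounds the squared Hellinger distance between the two laws of $Z$ by
$$g(0)+\int_0^1(\sqrt{g'}-1)^2\le2\chi.$$
The total variation distance between the two samples of size $N$ is therefore at most $\sqrt{2N\chi}\le1/4$. The claim follows. □

### A.2 Proofs of results in Section 5

#### A.2.1 Proofs of results in Section 5.1

**Proof of Theorem 5.1.** Write $u=v_\rho$. Nature can afford to replace every row $p$ by $(1-\eta)p+\eta e_z$, where $z$ minimizes $u$. Hence
$$u_s\le[\mathfrak Tu]_s\le1+\lambda\min u+\lambda(1-\eta)\operatorname{sp}(u).$$
Since $u\ge0$, this gives $\operatorname{sp}(u)\le B$. Thus $b_{sa}=r_{sa}+\lambda u$ has span at most $2B$.

Let $\chi$ be as in Lemma A.2 and $0<\beta\le1/(16B)$. By (2), Lemma A.2 and the Cauchy–Schwarz inequality, every $X=\psi(\cdot\,;b_{sa},\alpha)$ satisfies
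$$\begin{aligned}\mathbb EX-R_\rho[X]&=g(0)(\mathbb EX-x_0)-\int_0^1(Q-\mathbb EX)(g'-1)\\&\le\sqrt{\chi\operatorname{Var}X}+2B\chi\ \le\ \beta\operatorname{Var}X+\frac\chi{2\beta}.\end{aligned}\tag{7}$$

Let $\pi$ be an optimal policy of the DRMDP. At each state, take an optimal multiplier $\kappa$ and optimal maps $\tau_a$ for $[\mathfrak T^\pi u]_s$, and put $X_{sa}=\psi(p_{sa};b_{sa},\pi_{sa}/\kappa)$. The policy and these maps induce a transition matrix $P$ and a reward vector $\bar r$. Define
$$d_s=\beta\sum_a\pi_{sa}\operatorname{Var}X_{sa}+\frac\chi{2\beta},\qquad G=(I-\lambda P)^{-1},\qquad\mathcal E=\|Gd\|_\infty.$$
By (1) and (7), $u\ge\bar r+\lambda Pu-d$. Also $v^\star\le\bar r+\lambda Pv^\star$, since the maps are feasible for nature. Hence $0\le v^\star-u\le Gd$, and it remains to bound $\mathcal E$.

*The transport cost.* Write $X_{sa}=b_{sa}^\top\tau_a+C$, where $C$ is the penalty term in $\psi$. For $q=\infty$, $C=0$. Otherwise the function
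$$t\mapsto b_{sa}^\top\big(p_{sa}+t(\tau_a-p_{sa})\big)+t^qC$$
is minimized over $[0,1]$ at $t=1$. Its derivative there is nonpositive, so
$$qC\le b_{sa}^\top(p_{sa}-\tau_a)\le B\|p_{sa}-\tau_a\|_1\le2BY,\qquad Y=\min\{1,S^{1-1/q}\|p_{sa}-\tau_a\|_q\}.$$
Since $Y\le1$ and $\mathbb EY^q\le m^q$, we have $\mathbb EY^2\le m^{\min\{q,2\}}$. Therefore $\mathbb EC^2\le4W$.

Let $\Sigma=\lambda^2(Pu^2-(Pu)^2)$, with componentwise squares. Centering at $\lambda[Pu]_s$ and applying Jensen's inequality gives $\sum_a\pi_{sa}\operatorname{Var}(b_{sa}^\top\tau_a)\le2+2\Sigma_s$. Thus
$$d_s\le\beta(4+4\Sigma_s+8W)+\chi/(2\beta).\tag{8}$$

*The total variance.* Put $f=(\max u)e-u\in[0,B]^S$. Since $\max u\le H$, we have $\lambda Pf\ge f-e-d$. It follows that $(\lambda Pf)^2\ge f^2-2B(e+d)$, and so
$$\Sigma\le\lambda Pf^2-f^2+2B(e+d),\qquad G\Sigma\le2B(H+\mathcal E)e.$$
With (8), this gives $\mathcal E\le12\beta HV+8\beta B\mathcal E+\chi H/(2\beta)$. Since $8\beta B\le1/2$,
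$$\mathcal E\le24\beta HV+\chi H/\beta.$$

Choose $\beta=\sqrt{\chi/(24V)}$. The right side equals $48\beta HV\le26H\rho\sqrt{V\log(1/\rho)}$. If this $\beta$ exceeds $1/(16B)$, the claimed bound exceeds $H$ and is trivial. The sample bound follows from Theorem 4.3. □

**Proof of Theorem 5.2.** Since $B\ge16$, we have $\lambda\ge15/16$ and $\eta=\theta(2A)^{-1/q}\le1/B$. Split the states into $\ell=\lceil S/2\rceil$ *low* states, one of which is called $o$, and $\lfloor S/2\rfloor$ *high* states. For $k\le A$ and $h\le\lfloor S/2\rfloor$, put
$$m(k,h)=\theta\big[k(h^{1-q}+\ell^{1-q})\big]^{-1/q},$$
read as $\theta h$ for $q=\infty$.

*Step 1: what nature can remove.* Suppose $k$ actions share one random row. With probability $x$ it spreads mass $y$ evenly over $h$ given high states and puts the rest on $o$. Otherwise it equals $e_o$.

Lowering the high mass of a row by $t$ costs at least $t^q(h^{1-q}+\ell^{1-q})$; for $q=\infty$ it requires $t\le\theta h$. By Hölder's inequality, the expected high mass, averaged over the $k$ actions, remains at least
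$$F(x)=xy-m(k,h)x^{1-1/q}.\tag{9}$$
If $m(k,h)x^{-1/q}\le y$, nature attains (9) for all $k$ actions. It does so by moving mass $m(k,h)x^{-1/q}$ evenly from the $h$ states to the low states whenever the row is not $e_o$.

*Step 2: two instances.* At a high state, every action earns $1$ and stays. By Step 1 with $k=A$ and $h=x=y=1$, nature's best reply to the uniform policy removes $\eta'=m(A,1)\in[\eta,2\eta]$ from each row.

At $o$ there are $k<A$ *risky* actions with reward $0$ and the random row of Step 1. We choose $k$, $h$ and $x\le1/2$ in Step 4. Put
$$m_0=m(k,h),\qquad y=\frac1{Bx}+m_0x^{-1/q},\qquad\Lambda=\frac1B+\frac{m_0x^{1-1/q}}q,\qquad\Delta=\frac{1100\epsilon}{BH}\le\frac1B.$$
Step 4 also verifies $y\le1$. We have $F(x)=1/B$, and convexity gives $F((1+\xi)x)\ge1/B+\xi\Lambda$. So some $\xi\in(0,\Delta/\Lambda]\subseteq(0,1]$ satisfies $F((1+\xi)x)=F^+:=1/B+\Delta$. Let $\mu^-$ use probability $x$, and let $\mu^+$ use probability $(1+\xi)x$.

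Define
$$D=\frac1{1-\lambda+\lambda\eta'+\lambda F^+}\ge\frac B5,\qquad r_0=\lambda F^+D,\qquad\omega=\frac{\lambda\Delta D}{20}.$$
The other actions at $o$ are *safe*: they earn $r_0-\omega$ and stay. At the other low states, every action earns $r_0$ and leads to $o$. All rewards lie in $[0,1]$.

*Step 3: no policy is good for both.* Let $u$ equal $r_0H$ on low states and $r_0H+D$ on high states. Consider policies that are uniform at high states. Playing uniformly over the risky actions gives $\mathfrak T^\pi u=u$ under $\mu^+$. Playing safe gives $\mathfrak T^\pi u\ge u-\omega e$ under either law. Hence
$$v^\star(\mu^+)\ge u,\qquad v^\star(\mu^-)\ge u-\omega He.$$

Now let $\pi$ be any policy, with total risky weight $z$ at $o$. Let nature use the maps of Step 1 on risky rows and at high states, and change nothing else. The resulting chain satisfies $\bar r+\lambda Pu=u-de_o$, where $d=(1-z)\omega$ under $\mu^+$ and $d=(1-z)\omega+20z\omega$ under $\mu^-$.

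Starting from $o$, let $n_o,n_1,n_2$ be the discounted occupancies of $o$, the high states and the other low states. Flow balance gives
$$n_1\le\frac{F^+n_o}{1-\lambda+\lambda\eta'}\le2n_o,\qquad\lambda n_2\le n_o.$$
The three sum to $H$, so $n_o\ge H/5$ and $v_o^\pi\le u_o-dH/5$.

If $z\le1/2$, the loss under $\mu^+$ is at least $\omega H/10>\epsilon$. If $z>1/2$, the loss under $\mu^-$ is at least $\omega H>\epsilon$. A successful algorithm therefore forces total variation distance at least $1/2$ between the two samples. One kernel has divergence $\mathrm{KL}(\mu^+\|\mu^-)\le2\xi^2x$. Pinsker's inequality gives
$$N\ge\frac1{4\xi^2x}\ge\frac{B^2\Lambda^2}x\cdot\frac{H^2}{4\cdot1100^2\,\epsilon^2}.\tag{10}$$

*Step 4: parameters.* If $W\le32B$, take $(k,h)=(A-1,1)$ and $x=8/B$. Then $m_0\le4^{1/q}/B$, so $y\le1/8+1/2$. Also $B^2\Lambda^2/x\ge B/8\ge V/264$.

Suppose instead that $W>32B$, so $q<\infty$ and $V\le2W$. Move from $(A-1,1)$ to $(1,\lfloor S/2\rfloor)$ by unit steps that lower $k$ or raise $h$. The value $m(k,h)$ starts at most $1/4$, ends at least $m/3$, and at most doubles in each step. So some pair has $m/8\le m_0\le1/4$.

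- If $q\ge2$, take $x=1/2$. Then $y\le1$ and $B^2\Lambda^2/x\ge B^2m_0^2/(2q^2)\ge W/128$.
- If $q<2$, take $x=(2m_0)^q\le1/2$. Then $x\ge m^q/16\ge2/B$, so $y\le1$. Also $\Lambda\ge x/(2q)$, so $B^2\Lambda^2/x\ge W/64$.

In each case, (10) proves the theorem. □

#### A.2.2 Proof of the result in Section 5.2

**Proof of Theorem 5.3.** Put $L=\lceil NH\rceil$, $\Lambda=H^2/N\le1$ and $\vartheta_0=\Lambda/(1000H)$. Define
$$Z(t)=H-\frac1{2(1-\lambda+\lambda t)},\qquad Y(t)=\frac{\lambda tH}{1-\lambda+\lambda t},$$
$$r_1=Z(1/H)/H\in[5/7,3/4],\qquad r_0=Y(1/H-\vartheta_0/4)/H<1/2.$$
The states are $\top$, $o$, and $x_j,z_j$ for $1\le j\le L$. A kernel is determined by one uniform index $\xi\in\{1,\dots,L\}$:

| State | Action | Reward | Row |
|---|---|---|---|
| $\top$ | both | $1$ | stay |
| $z_j$ | both | $1/2$ | mass $1/H+\frac12\mathbf 1\{\xi=j\}$ on $\top$, the rest stays |
| $x_j$ | exit | $r_1$ | go to $z_j$ |
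| $x_j$ | redraw | $r_1-\Lambda/200$ | go to $x_\xi$ |
| $o$ | safe | $r_0$ | stay |
| $o$ | risky | $0$ | mass $1/H$ on $\top$, the rest stays |

When the mass on $\top$ is $t$, the nominal value of $z_j$ is $Z(t)$, and that of always playing risky at $o$ is $Y(t)$. Let $u\in[0,H]^S$ be the optimal value of the empirical DRMDP.

*Case $\vartheta\ge\vartheta_0$.* Playing safe at $o$ earns at least $r_0$ in every period, whatever nature does. Hence $u_o\ge r_0H$. Nature can move mass $\vartheta_0/2$ from $\top$ to $o$ in the risky row. Since $Y(1/H-\vartheta_0/2)<r_0H$, any positive risky weight then gives a value below $r_0H$. So $\pi$ plays safe. As $Y'\ge\lambda H^2/4$ on $[0,1/H]$, its true loss at $o$ is at least
$$Y(1/H)-Y(1/H-\vartheta_0/4)\ge\lambda H^2\vartheta_0/16\ge\Lambda H/25000.$$

*Case $\vartheta<\vartheta_0$.* At $\top$ and at each $x_j$, all sampled rows are unit vectors. Nature therefore changes each action value there by at most $\vartheta H\le\Lambda/1000$. In particular, $u_\top\ge0.999H$.

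Let $j$ be an index that occurs in the sample, and $k$ one that does not. Then $u_{z_k}\le Z(1/H)\le3H/4$. Put $d=u_{z_j}-u_{z_k}$.

Every sampled row at $z_j$ has mass above $\vartheta$ on both $z_j$ and $\top$. The attainable perturbations of the mean rows are therefore exactly those with norm at most $\vartheta$, zero row sums and nonnegative entries outside $\{z_j,\top\}$. The same holds at $z_k$. Swapping the coordinates $z_j$ and $z_k$ identifies these two sets of perturbations, and changes each action value by at most $2\vartheta|d|$.

The empirical mass on $\top$ at $z_j$ is $1/H+t$ for some $t\ge1/(2N)$. Subtracting the two Bellman equations gives
$$(1-\lambda+\lambda/H+\lambda t)d+2\vartheta|d|\ge\lambda t(u_\top-u_{z_k})\ge\lambda tH/5.$$
Since $2\vartheta\le1/H$, we get $d>0$, and then
$$d\ge\frac{\lambda H}5\cdot\frac t{3/H+t}\ge\frac{\lambda\Lambda}{40}\ge\frac\Lambda{50}.$$

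Exiting at $x_j$, and using $r_1\ge(1-\lambda)u_{z_k}$, shows that
$$u_{x_j}\ge u_{z_k}+\lambda\Lambda/50-\Lambda/1000.$$
In the empirical model, redrawing always leads to a sampled index. Before nature acts, redrawing at $x_k$ therefore beats exiting by at least
$$\lambda^2\Lambda/50-\Lambda/1000-\Lambda/200>2\Lambda/1000.$$
So redrawing is strictly better against every choice of nature. Hence $\pi$ redraws with probability one at every unsampled index.

Under the true law, every $z_j$ has value $Z_1=Z(1/H+1/(2L))$. Since $0\le Z'\le H^2/2$, we have $0\le Z_1-r_1H\le H/(4N)$. Exiting from $x_k$ thus earns at least $Z_1-1/(4N)$.

The value of $\pi$ at $x_k$ is at most $Z_1$ minus $\Lambda/200$ times its expected discounted number of redraws. Each redraw reaches an unsampled index with probability at least $1-N/L\ge\lambda$. That number is therefore at least $1/(1-\lambda^2)\ge H/2$. For $H\ge5$, the loss is at least
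$$\frac{\Lambda H}{400}-\frac1{4N}\ge\frac{H^3}{2000N}.\qquad\square$$

## B Appendix: Computational Complexity of the Rank-Weighted Update

**Proof of Proposition 4.2.** For a batch of $n$ kernels, (2) equals
$$g_\rho(0)\,x_0+\sum_{i=1}^n\big(g_\rho(i/n)-g_\rho((i-1)/n)\big)X_{(i)},$$
where $X_{(1)}\le\dots\le X_{(n)}$. The weights in the sum are nonnegative and nonincreasing. The expression is therefore a minimum, over permutations, of nondecreasing linear functions of $(x_0,X)$.

For $q=\infty$, the update is $\max_aR_\rho[\psi(\cdot\,;b_{sa})]$. To evaluate $\psi$, start from the lower bounds $(p-\theta e)_+$ and assign the remaining mass in increasing order of $b$, subject to the upper bounds $p+\theta e$. This takes $O(S\log S)$ operations.

Let $q<\infty$ and $\theta>0$. Then $\alpha\psi(p;b,\alpha)=\min_{p'\in\Delta_S}\|p'-p\|_q^q+\alpha b^\top p'$. Yu et al. (2023, Theorems 5.2 and 5.3) solve this problem in $O(S\log S)$ operations for $q\in\{1,2\}$. Its value is concave in $\alpha$. Hence so is $f_a(\alpha)=\alpha R_\rho[\psi(\cdot\,;b_{sa},\alpha)]$, with $f_a(0)=0$. Substituting $\alpha_a=\pi_{sa}/\kappa$ gives
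$$[\hat{\mathfrak U}_\rho v]_s=\sup_{\alpha\ge0,\ \alpha\ne0}\Phi(\alpha),\qquad\Phi(\alpha)=\frac{\sum_af_a(\alpha_a)-\theta^q}{\sum_a\alpha_a}.$$
Moreover, $\Phi(\alpha)\le[\hat{\mathfrak U}^\pi_\rho v]_s$ for $\pi_s\propto\alpha$. The supremum and all entries of the vectors $b_{sa}$ lie in $[\gamma_0,\gamma_0+H]$, where $\gamma_0=\lambda\min v$.

Put $\zeta'=\zeta/3$. If $\sum_a\alpha_a>\theta^q/\zeta'$, scaling $\alpha$ down to equality lowers $\Phi$ by at most $\zeta'$, because $\psi$ is nonincreasing in $\alpha$.

To test a value $\gamma\in[\gamma_0,\gamma_0+H]$, maximize each concave function $f_a(\alpha_a)-\gamma\alpha_a$ over $[0,\theta^q/\zeta']$ to accuracy $\zeta'\theta^q/(AH)$. Its range is at most $2H\theta^q/\zeta'$, so ternary search needs $O(\log(2AH/\zeta))$ evaluations. Accept $\gamma$ if the values found sum to at least $\theta^q$.

An accepted test supplies an $\alpha$ with $\Phi(\alpha)\ge\gamma$. Conversely, suppose $\sup\Phi>\gamma+2\zeta'$. Then some $\alpha$ in the box has $\Phi(\alpha)\ge\gamma+\zeta'$. Since $\Phi(\alpha)\le\gamma_0+H-\theta^q/\sum_a\alpha_a$, it satisfies $\sum_a\alpha_a\ge\theta^q/H$. Hence
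$$\sum_a\big(f_a(\alpha_a)-\gamma\alpha_a\big)\ge\theta^q+\zeta'\theta^q/H,$$
and the test accepts.

Bisect on $\gamma$ until the interval has width at most $\zeta'$. Return its lower end and the policy from the last accepted test, or any policy if no test was accepted. This pair satisfies (4). Each evaluation of $f_a$ takes $n$ evaluations of $\psi$ and one sort, which gives the stated cost. □
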